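\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\cum}{\mathrm{cum}}

\begin{document}
\title[The Reaction Term in Sampled Reflected Fractional SDE]{Minimax Estimation of the Reaction Term in Sampled Reflected Fractional SDE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Minimax lower bound; Reaction term; Sweeping process; Fractional Brownian storage; Discrete observations}

\begin{abstract}
The trend of a reflected fractional SDE is the sum of an integrated drift and of the reaction of the wall. We determine, up to constants, the minimax risk for separating these two terms from $n$ equidistant observations as the noise scale $\varepsilon$ goes to zero. The Hurst index $H>1/2$ is known, the drift is an unknown Lipschitz function, and a force bounded away from zero keeps the noiseless path against a known smooth wall, which is either fixed or never at rest. If the noise level is known, the quadratic risk is of order $\varepsilon^2+1/n$. If it is known only up to a constant factor, consistency requires a polynomial number of observations, with a phase transition at $H=3/4$. Above $3/4$, a moving wall requires more observations than a fixed one.
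\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Let $T,\varepsilon>0$ and $\sigma\in[1,2]$, and let $(X,Y)$ solve on $[0,T]$ the Skorokhod problem
\begin{equation}\label{main}
\left\{
\begin{array}{rcl}
X(t)&=&\displaystyle\int_0^t b(X(s))ds+\sigma\varepsilon B(t)+Y(t)\\
-\dot Y(t)&\in&\mathcal N_{C(t)}(X(t))\quad |DY|\textrm{-a.e.},\qquad Y(0)=x_0.
\end{array}\right.
\end{equation}
Here $b$ is Lipschitz, $B$ is a fractional Brownian motion (fBm) of known index $H\in(1/2,1)$, and $\mathcal N_{C(t)}$ is the normal cone of a known interval $C(t)=[\mathbf l(t),\mathbf u(t)]$. Thus $X$ stays in $C$, and $Y$ increases only when $X=\mathbf l$ and decreases only when $X=\mathbf u$. Write $(x,y)$ for the solution without noise. Marie \cite{Marie} estimates the trend
\[
\tau(t)=\int_0^t b(x(s))ds+y(t)-x_0
\]
from a continuous record of $X$, with quadratic risk $O(\varepsilon^{2/(2-H)})$. By \cite[Lemma 3.1]{Marie}, interpolating the values $X(t_i)$ at the times $t_i=iT/n$ already gives the risk $O(\varepsilon^2+n^{-2})$, without any knowledge of $\sigma$.

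This paper asks how far such results extend from $\tau$ to its two terms, the integrated drift and the \emph{reaction} $y$. The question arises when $x$ is in contact with a wall, and we study permanent contact:
\[
x_0=\mathbf l(0),\qquad \lambda_b:=\dot{\mathbf l}-b\circ\mathbf l\geqslant\lambda_0>0.
\]
Then $x=\mathbf l$, so the trend says nothing about $b$, while $y(t)=x_0+\int_0^t\lambda_b(s)ds$. We assume that $\dot{\mathbf l}$ is Lipschitz, and that the wall is either \emph{fixed} ($\dot{\mathbf l}\equiv0$) or \emph{moving} ($\dot{\mathbf l}$ never vanishes). Put
\[
\Theta_0(L)=\{b:|b(0)|+\|b\|_{\rm Lip}\leqslant L\},\qquad
\Theta=\{b\in\Theta_0(L):\lambda_b\geqslant\lambda_0\},
\]
and suppose that some drift satisfies both inequalities strictly. For a fast wall, namely $\dot{\mathbf l}\geqslant\lambda_0+L(1\vee|\mathbf l|)$, the set $\Theta$ is the whole class $\Theta_0(L)$ of \cite{Marie}. For $\mathbb S\subset[1,2]$, let
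\[
\mathcal R_{n,\varepsilon}(\mathbb S)=\inf_{\widehat y}\ \sup_{b\in\Theta,\,\sigma\in\mathbb S}\ \sup_{t\in[0,T]}\E(|\widehat y(t)-y(t)|^2),
\]
where $\widehat y$ runs over all estimators based on $X(t_1),\dots,X(t_n)$. Theorems \ref{upper} and \ref{lower} show that, for small $\varepsilon$ and every $n\geqslant1$,
\[
\mathcal R_{n,\varepsilon}(\{1\})\asymp\varepsilon^2+\frac1n
\qquad\textrm{and}\qquad
\mathcal R_{n,\varepsilon}([1,2])\asymp1\wedge(\varepsilon^2+\delta_{n,\varepsilon}^2),
\]
where
\begin{equation}\label{delta}
\delta_{n,\varepsilon}=
\begin{cases}
\varepsilon^{-2}n^{2H-5/2}&\textrm{if }H<3/4,\\
(n\varepsilon^2)^{-1}|\log\varepsilon|^{-1/2}&\textrm{if }H=3/4,\\
(n\varepsilon^2)^{-1/(4H-2)}&\textrm{if }H>3/4\textrm{, fixed wall},\\
(n\varepsilon^2)^{-1/(4H-2)}+\varepsilon^{-2}n^{-4(2-H)/5}&\textrm{if }H>3/4\textrm{, moving wall}.
\end{cases}
\end{equation}
The lower bounds hold a fortiori over $\Theta_0(L)$. The upper bounds are proved only under permanent contact.

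The mechanism is the following. The process $X$ stays in a layer along the wall, whose thickness is proportional to $(\sigma\varepsilon\lambda_b^{-H})^{1/(1-H)}$. If $\sigma$ is known, the thickness gives $\lambda_b$. If not, one also needs the relaxation time of the layer, which is of order $\varepsilon^{1/(1-H)}$. The long memory of $B$ makes this time estimable even when consecutive observations are separated by polynomially many relaxation times. For instance, if $H=2/3$, the relaxation time is of order $\varepsilon^3$, and consistent estimation is possible exactly when $n\gg\varepsilon^{-12/7}$.

For small fractional noise without reflection, see Mishra and Prakasa Rao \cite{MP}. With reflection, Lee and Song \cite{LS} study likelihood estimation for the fractional Ornstein--Uhlenbeck process, in continuous time and with a known noise level. For the sampled reflected Ornstein--Uhlenbeck process with Brownian noise, Hu and Xi \cite{HX} use a two-time moment to recover the parameter that the invariant law misses. Our estimator follows the same principle. The layer is a fractional Brownian storage process in the sense of Norros \cite{Norros}. The decay of its covariance is discussed by Mandjes et al.\ \cite{MNG}, and the asymptotics needed here are proved below.

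The threshold $3/4$ is familiar from the sum of a Brownian motion and an fBm (Cheridito \cite{Cheridito}), and the exponent $1/(4H-2)$ occurs in that Gaussian model (Chigansky and Kleptsyna \cite{CK}). Here there is no added white noise, and the observations are maxima of Gaussian paths, with no explicit likelihood. Hiding a variance behind an unknown mean by a moment matching prior is an idea taken from Wang et al.\ \cite{WBCL}. We know of no earlier minimax result for the reaction term from discrete data.

Section \ref{prelim} reduces the sample to a sequence of maxima and describes their dependence. Section \ref{estim} constructs the estimator, and Section \ref{low} proves that it cannot be improved.

\medskip\noindent\textbf{Notations and basic properties:}
\begin{enumerate}
\item Constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the constants $c>0$, depend only on $H,T,C,L,\lambda_0$. The number $\varepsilon$ is small, and $o(\cdot)$ refers to $\varepsilon\to0$, uniformly in $b$, $\sigma$ and the admissible $n$.
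\item $\|\cdot\|_p$ is the norm of $\mathbb L^p(\Omega)$, and $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm.
\item $\Hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ is at most the Kullback divergence. It satisfies $\Hel^2\leqslant2\TV\leqslant2\Hel$ and
\begin{equation}\label{hel}
\|f\|_{\mathbb L^2(P)}\leqslant\|f\|_{\mathbb L^2(Q)}+\|f\|_\infty\Hel(P,Q).
\end{equation}
\item $\alpha_H=H(2H-1)$, and $\mathfrak H_r$ is the completion of the step functions on $[0,r]$ for $\langle f,g\rangle=\alpha_H\iint f(s)g(t)|s-t|^{2H-2}dsdt$. The Wiener integral $f\mapsto B(f)$ is an isometry on $\mathfrak H_r$.
\item $w_j=j^{2H-2}$ and $V_m=\sum_{j=1}^mw_j^2$. Note that $V_m\geqslant m^{4H-3}$ and $V_{km}\leqslant kV_m$.
\end{enumerate}

\section{Preliminaries}\label{prelim}
The following assumption is in force throughout.

\begin{assumption}\label{ass}
The functions $\mathbf u$ and $\dot{\mathbf l}$ are Lipschitz, $\mathbf l<\mathbf u$ and $x_0=\mathbf l(0)$. The wall $\mathbf l$ is fixed or moving. There is a drift $b^*$ such that $|b^*(0)|+\|b^*\|_{\rm Lip}<L$ and $\lambda^*:=\lambda_{b^*}>\lambda_0$ on $[0,T]$.
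\end{assumption}

Problem (\ref{main}) has a unique solution (see \cite[Theorem 2.5]{Marie}). The functions $\lambda_b$, $b\in\Theta$, are uniformly bounded and uniformly Lipschitz. They are constant if the wall is fixed. Set
\[
\lambda_i=\lambda_b(t_i),\qquad\ell=\varepsilon^{1/(1-H)},\qquad D=\frac{T}{n\ell},\qquad\eta=D^{H-1}\asymp\varepsilon n^{1-H},
\]
and let $R$ be the least power of $2$ above $|\log\varepsilon|^{1/(1-H)}$. Since $H>1/2$, we can fix $\nu$ such that
\[
2<\nu<1/(1-H)\qquad\textrm{and}\qquad\nu(5/2-2H)>3.
\]
\emph{Except in the two theorems and the corollary, we assume $n\leqslant\varepsilon^{-\nu}$.} Then $D$ exceeds a positive power of $1/\varepsilon$, so every power of $R$ is negligible compared with every positive power of $D$.

We use two standard facts about fBm. First, $\sup_{s\geqslant0}|B(s)|/(1+s)$ is finite, and hence has Gaussian tails. By scaling, for $p$ bounded away from zero,
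\begin{equation}\label{tail}
\mathbb P(\exists s\geqslant r:|B(s)|\geqslant ps)\lesssim\exp(-cr^{2-2H}).
\end{equation}
For the same reason, the variables $q_r(B)=\sup_{0\leqslant s\leqslant r}(B(s)-s)$, $r\leqslant\infty$, are bounded in every $\mathbb L^p$. Put $\mu_r=\E(q_r(B))$.

The second fact is Girsanov's theorem (see Nualart and Ouknine \cite{NO}). Let $\alpha=H-1/2$ and $\mathcal Kg(t)=c_Ht^\alpha D_{0+}^\alpha(s^{-\alpha}g(s))(t)$, where $D_{0+}^\alpha$ is the fractional derivative and $c_H$ a normalizing constant. The Cameron--Martin norm of $\int_0^\cdot g$ is $\|\mathcal Kg\|_{L^2}$. Let $g$ be adapted, and suppose that the stochastic exponential of $\mathcal Kg$, with respect to the Brownian motion generating $B$, has mean one. Then $B-\int_0^\cdot g$ is an fBm under the tilted probability. Marchaud's formula gives
\begin{equation}\label{K}
|\mathcal Kg(t)|\lesssim t^{-\alpha}|g(t)|+\int_0^t\Big(\frac ts\Big)^\alpha\frac{|g(t)-g(s)|}{(t-s)^{1+\alpha}}ds.
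\end{equation}

Take $\vartheta_1,\dots,\vartheta_n$ in a fixed compact subset of $(0,\infty)$; two choices will be used. The \emph{windows}
\[
B_i(s)=\vartheta_i^{-H}(B(iD)-B(iD-\vartheta_is)),\qquad s\in[0,R],
\]
are standard fBms. The \emph{ideal sample} is
\begin{equation}\label{ideal}
Z_i=\max_{0\leqslant s\leqslant R}(\sigma\vartheta_i^HB_i(s)-\lambda_i\vartheta_is),\qquad 1\leqslant i\leqslant n.
\end{equation}

\begin{lemma}\label{reduction}
The Hellinger distance between the laws of $((X(t_i)-\mathbf l(t_i))/\ell)_{i\leqslant n}$ and $(Z_i)_{i\leqslant n}$ is $o(\varepsilon)$.
\end{lemma}

\begin{proof}
Remove the upper wall. Skorokhod's formula and Gronwall's lemma then give $X-\mathbf l\leqslant4e^{LT}\varepsilon\sup_{[0,T]}|B|$. So the removal changes $X$ with probability $O(e^{-c/\varepsilon^2})$.

Since $\varepsilon\ell^H=\ell$, the process $s\mapsto(X-\mathbf l)(\ell s)/\ell$ now solves on $[0,nD]$ an equation reflected at $0$, with noise $\sigma$ times a standard fBm (again denoted by $B$), and with drift
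\[
\beta(s,z)=b(\mathbf l(\ell s)+\ell z)-\dot{\mathbf l}(\ell s).
\]
Let $\pi$ be the continuous function that vanishes at $0$, equals $iD$ on $[iD-\vartheta_iR,iD]$, and is affine in between. It is $2$-Lipschitz and $|\pi(s)-s|\lesssim R$. Put $\lambda^\flat(s)=\lambda_b(\ell\pi(s))$ and
\[
U(t)=\max_{0\leqslant s\leqslant t}\Big(\sigma(B(t)-B(s))-\int_s^t\lambda^\flat\Big),\qquad g(t)=\beta(t,U(t))+\lambda^\flat(t).
\]
By (\ref{tail}), $U(iD)=Z_i$ for all $i$, except with probability $O(ne^{-c|\log\varepsilon|^2})=o(\varepsilon^2)$.

We have $|g|\lesssim\ell(R+U)$ and $|g(t)-g(s)|\lesssim\ell(|t-s|+|U(t)-U(s)|)$. Moreover $\|U(t)\|_2\lesssim1$, and an increment of $U$ is at most twice the oscillation of $\sigma B-\int_0^\cdot\lambda^\flat$ on the same interval. Hence
\[
\|g(t)\|_2\lesssim\ell R,\qquad\|g(t)-g(s)\|_2\lesssim\ell R(1\wedge|t-s|^H),
\]
and (\ref{K}) gives $\|\mathcal Kg(t)\|_2\lesssim\ell R(1+t^{-\alpha})$.

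For fixed $\varepsilon$, (\ref{K}) also bounds $|\mathcal Kg(t)|$ by $1+t^{-\alpha}$ times an affine function of the $1/2$-H\"older norm of $B$. By Fernique's theorem, Novikov's condition holds on short intervals, so Girsanov's theorem applies to $g/\sigma$. Under the tilted probability, $U$ solves the reflected equation with drift $\beta$, which has a pathwise unique solution. The Kullback divergence of the original probability from the tilted one is
\[
\frac1{2\sigma^2}\int_0^{T/\ell}\|\mathcal Kg(t)\|_2^2dt\lesssim\ell R^2=o(\varepsilon^2).\qedhere
\]
\end{proof}

We now describe the dependence between windows. For $r\leqslant R$, let $e_k\in\mathfrak H_r$ represent the linear form $f\mapsto\int_0^rf(s)s^kds$. By (\ref{K}) on $[0,1]$ and scaling, it exists and $\|e_k\|\lesssim(k+1)r^{k+1-H}$. We write $e$ for $e_0$ when $r=R$.

Let $i<j$, $u=\vartheta_i/((j-i)D)$ and $v=\vartheta_j/((j-i)D)$. For step functions $f,g$ on $[0,r]$,
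\[
\E(B_i(f)B_j(g))=\alpha_H(uv)^{1-H}\iint f(s)g(t)(1+us-vt)^{2H-2}dsdt.
\]
The cross-covariance of the two windows on $\mathfrak H_r$ is therefore
\begin{equation}\label{M}
M(u,v)=\alpha_Hu^{1-H}v^{1-H}(e_0\otimes e_0+E(u,v)),
\end{equation}
where $E(u,v)=\sum_{k+k'\geqslant1}\binom{2H-2}{k+k'}\binom{k+k'}ku^k(-v)^{k'}e_k\otimes e_{k'}$. The first binomial coefficient has modulus at most $1$. So $E$ is holomorphic for complex $|u|,|v|<1/(4r)$, and
\begin{equation}\label{E}
\|E(u,v)\|_\HS\lesssim r^{3-2H}(|u|+|v|).
\end{equation}
Let $G(u,v)=\mathrm{Cov}(q_R(B_i),q_R(B_j))$. The function $G$ depends only on $H$ and $R$.

\begin{lemma}\label{cov}
Fix $K>0$. The function $G$ extends holomorphically to the set where $u,v$ have positive real parts and moduli less than $K/D$. Uniformly on this set,
\[
G(u,v)=\gamma u^{1-H}v^{1-H}(1+o(1)),\qquad\gamma=\alpha_H\Big(\frac{H\mu_\infty}{1-H}\Big)^2>0.
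\]
\end{lemma}

\begin{proof}
Let $q_R(B)=\mu_R+\sum_{p\geqslant1}I_p(f_p)$ be the chaos expansion. Then
\[
G(u,v)=\sum_{p\geqslant1}p!\langle f_p,M(u,v)^{\otimes p}f_p\rangle,\qquad\sum_pp!\|f_p\|^2\lesssim1.
\]
Since $\|M\|_\HS\lesssim R^{2-2H}|uv|^{1-H}=o(1)$, the series is holomorphic. The terms $p\geqslant2$ contribute $O(\|M\|_\HS^2)=o(|uv|^{1-H})$. By (\ref{E}), the term $p=1$ is $\alpha_Hu^{1-H}v^{1-H}(\langle f_1,e\rangle^2+o(1))$.

By the Cameron--Martin formula, $-\langle f_1,e\rangle$ is the derivative at $z=1$ of the convex function $z\mapsto\E(\max_{s\leqslant R}(B(s)-zs))$. As $R\to\infty$, this function converges on $(0,\infty)$ to $\mu_\infty z^{-H/(1-H)}$, by scaling. Convexity gives the convergence of the derivatives.
\end{proof}

From here to the end of Section \ref{estim}, we choose $\vartheta_i=(\sigma/\lambda_i)^{1/(1-H)}$ and put $\kappa_i=\sigma\vartheta_i^H$. Then
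\begin{equation}\label{kappa}
Z_i=\kappa_iq_R(B_i),\qquad\vartheta_i=(\kappa_i/\sigma)^{1/H},\qquad\lambda_i=\sigma^{1/H}\kappa_i^{1-1/H}.
\end{equation}
The increments $|\kappa_i-\kappa_j|$ and $|\vartheta_i-\vartheta_j|$ are $O(|i-j|/n)$. Let $\Gamma$ be the covariance matrix of $Z$. Put $\rho_{ii}=1$ and $\rho_{ij}=\eta^2w_{|i-j|}$ for $i\neq j$.

\begin{lemma}\label{cumul}
We have $|\Gamma_{ij}|\lesssim\rho_{ij}$, and
\begin{equation}\label{diff}
|\Gamma_{ij}-\Gamma_{i'j}|\lesssim\eta^2|i-i'|\,|i-j|^{2H-3}\quad\textrm{if }0<|i-i'|\leqslant|i-j|/2.
\end{equation}
Moreover, for any indices, distinct or not,
\begin{equation}\label{tree}
|\cum(Z_{i_1},Z_{i_2},Z_{i_3},Z_{i_4})|\lesssim\sum_{\mathcal T}\prod_{\{a,a'\}\in\mathcal T}\rho_{i_ai_{a'}},
\end{equation}
where $\mathcal T$ runs over the trees with vertex set $\{1,2,3,4\}$.
\end{lemma}

\begin{proof}
Lemma \ref{cov} and Cauchy's inequalities give $|G|+|u\partial_uG|+|v\partial_vG|\lesssim(uv)^{1-H}$ for positive $u,v\lesssim1/D$. The first two claims follow, since $|i-i'|/n\leqslant|i-i'|/|i-j|$.

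For (\ref{tree}), we use a diagram estimate in the manner of Taqqu \cite{Taqqu}. Take at most four distinct windows, restricted to $[0,r]$ with $1\leqslant r\leqslant R$. Their cross-covariances satisfy $\|M_{ij}\|_\HS\lesssim r^{2-2H}\rho_{ij}=o(1)$. Replace $M_{ij}$ by $z_{ij}M_{ij}$, with $z_{ij}\in[-1,1]$.

Let $F_i$ be a function of the window $i$ with moments of all orders. Then $\E(\prod_iF_i)$ is a power series in the $z_{ij}$. Its monomial $\prod z_{ij}^{k_{ij}}$ involves the chaos of order $p_i=\sum_jk_{ij}$ of each $F_i$, through $\prod_ip_i!/\prod_{i<j}k_{ij}!$ Wick pairings. By the Cauchy--Schwarz inequality and $p_i!/\prod_jk_{ij}!\leqslant3^{p_i}$, its coefficient has modulus at most
\[
\prod_i\|F_i\|_2\prod_{i<j}(3\|M_{ij}\|_\HS)^{k_{ij}}.
\]
This holds for polynomials, and extends by density in $\mathbb L^4$.

Now let $F^1,\dots,F^4$ each depend on one of the windows. Their cumulant is a combination of products of such series, with at most two nonconstant factors in each product. Its coefficients are thus $O(\prod_a\|F^a\|_8\prod(6\|M_{ij}\|_\HS)^{k_{ij}})$. The cumulant vanishes identically when the windows involved split into two independent groups, so only connected multigraphs $(k_{ij})$ contribute. Each of them contains a spanning tree, and repeated indices can be joined by edges of weight $\rho_{ii}=1$. Hence the cumulant is at most a constant times $r^{6-6H}\prod_a\|F^a\|_8$ times the right side of (\ref{tree}).

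Finally, write $q_R=q_1+\sum_{2\leqslant2^j\leqslant R}(q_{2^j}-q_{2^{j-1}})$. By (\ref{tail}), the $j$-th term has $\mathbb L^8$ norm $O(\exp(-c2^{j(2-2H)}))$. Expand the cumulant by multilinearity, and apply the last bound with $r$ the largest of the four scales. The resulting series converges.
\end{proof}

\section{Convergence of the reaction estimator}\label{estim}
The estimators are written as functions of $(Z_i)$, and are applied to the data $(X(t_i)-\mathbf l(t_i))/\ell$. The two lemmas of this section concern the ideal sample. Put $h=\varepsilon+n^{-1/2}$, so that
\begin{equation}\label{rowsum}
\max_i\sum_j\rho_{ij}\lesssim1+\eta^2n^{2H-1}\lesssim nh^2.
\end{equation}

Fix a compact interval $\mathbb K\subset(0,\infty)$ containing a fixed neighborhood of all possible values of the $\kappa_i$. Split $\{1,\dots,n\}$ into consecutive blocks with lengths of order $nh$. Let $\widehat\kappa_i$ be the projection on $\mathbb K$ of the average of $Z_j/\mu_R$ over the block containing $i$.

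\begin{lemma}\label{plug}
For every deterministic $\Phi\in C^2(\mathbb K)$ and $I\leqslant n$,
\[
\Big\|\frac1n\sum_{i\leqslant I}(\Phi(\widehat\kappa_i)-\Phi(\kappa_i))\Big\|_2\lesssim\|\Phi\|_{C^2}\,h.
\]
\end{lemma}

\begin{proof}
Assume $\|\Phi\|_{C^2}=1$. Write the block average as $\overline\kappa_i+\chi_i$, with $\chi_i$ centered. Then $|\overline\kappa_i-\kappa_i|\lesssim h$, and the projection acts only when $|\chi_i|\geqslant c$. So
\[
\Phi(\widehat\kappa_i)-\Phi(\kappa_i)=\Phi'(\overline\kappa_i)\chi_i+O(h+\chi_i^2).
\]
The linear terms add up to $n^{-1}\sum_jc_j(Z_j-\E Z_j)$ with bounded $c_j$. By (\ref{rowsum}), this has norm $O(h)$.

On a block of length $N\asymp nh$, the row sums of $\rho$ are $O(s)$, with $s=1+\eta^2N^{2H-1}\lesssim N$. Lemma \ref{cumul} gives $N^4\E(\chi_i^4)\lesssim(Ns)^2+Ns^3$. Hence
\[
\|\chi_i^2\|_2\lesssim s/N\lesssim(nh)^{-1}+\varepsilon^2h^{2H-2}\lesssim h.\qedhere
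\]
\end{proof}

To estimate $\sigma$, suppose that $\varepsilon^{-1}\leqslant n\leqslant\varepsilon^{-\nu}$. Put $\overline m=n/6$ for a fixed wall and $\overline m=n^{3/5}$ for a moving wall, and
\[
m=\lfloor\eta^{-2/(2H-1)}\wedge\overline m\rfloor,\qquad\delta^*=\frac1{\eta^2\sqrt{nV_m}}.
\]
The integer $m$ lies between two positive powers of $1/\varepsilon$. So $V_m$ is of order $1$, $|\log\varepsilon|$ or $m^{4H-3}$, according as $H<3/4$, $H=3/4$ or $H>3/4$. Substituting, we get
\begin{equation}\label{compare}
1\wedge\delta^*\asymp1\wedge\delta_{n,\varepsilon},\qquad n^{-1/2}\lesssim\delta^*\lesssim\varepsilon^{-2}n^{2H-5/2}.
\end{equation}
With $n'=\lfloor n/2\rfloor$, define
\[
S=\sum_{j=1}^mw_j\sum_{i=1}^{n'}(Z_i-Z_{i+2j})(Z_{i+j}-Z_{i+3j}).
\]
The differences reduce the effect of the unknown means, and no square $Z_i^2$ appears. For $(s,\kappa)\in[1,2]\times\mathbb K$, let $\gamma_j(s,\kappa)=\kappa^2G(u,u)$ with $u=(\kappa/s)^{1/H}/(jD)$, and
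\[
\Psi(s,\kappa)=\frac1{\eta^2V_m}\sum_{j=1}^mw_j(\gamma_j(s,\kappa)-\gamma_{3j}(s,\kappa)).
\]
By Lemma \ref{cov} and Cauchy's inequalities,
\begin{equation}\label{Psi}
\Psi(s,\kappa)=\gamma(1-3^{2H-2})\kappa^{2/H}s^{2-2/H}+o(1)\quad\textrm{in }C^2([1,2]\times\mathbb K).
\end{equation}

\begin{lemma}\label{quad}
If $\varepsilon^{-1}\leqslant n\leqslant\varepsilon^{-\nu}$, then
\[
\Big\|\frac S{n'\eta^2V_m}-\frac1{n'}\sum_{i\leqslant n'}\Psi(\sigma,\kappa_i)\Big\|_2\lesssim\delta^*+h.
\]
\end{lemma}

\begin{proof}
We show that $S-\eta^2V_m\sum_{i\leqslant n'}\Psi(\sigma,\kappa_i)$ has norm $O(\sqrt{nV_m}+hn\eta^2V_m)$. We use repeatedly that
\[
\eta^2m^{2H-1}\leqslant1\qquad\textrm{and}\qquad\sqrt{nV_m}\geqslant n^{1/2}m^{2H-3/2}.
\]
Put $\overline Z=Z-\E Z$. There are three contributions.
\begin{itemize}
\item \emph{The bias.} The expectation of the $(i,j)$ product in $S$ is
\[
\Gamma_{i,i+j}-\Gamma_{i,i+3j}-\Gamma_{i+j,i+2j}+\Gamma_{i+2j,i+3j}+O(j^2/n^2).
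\]
The four covariances add up to $(\gamma_j-\gamma_{3j})(\sigma,\kappa_i)+O(\eta^2w_jj/n)$. Both errors vanish for a fixed wall. For a moving wall, their weighted sum is $O(\eta^2m^{4H-2}+m^{2H+1}/n)$. This is $O(\sqrt{nV_m})$, because $m\leqslant n^{3/5}$.

\item \emph{The part linear in $\overline Z$.} It vanishes for a fixed wall. For $j\leqslant m$, Lemma \ref{cumul} gives
\[
\sum_k|\Gamma_{ik}-\Gamma_{i+2j,k}|\lesssim1+\eta^2j^{2H-1}\lesssim1.
\]
So the covariance matrix of $(\overline Z_i-\overline Z_{i+2j})_i$ has bounded operator norm. These variables appear with coefficients $O(w_jj/n)$. For a moving wall, the norm of the linear part is thus at most of order $\sum_jw_jjn^{-1/2}\lesssim m^{2H}n^{-1/2}\leqslant\sqrt{nV_m}$.

\item \emph{The part quadratic in $\overline Z$.} It equals $\overline Z^\top W\overline Z$, where $W$ is symmetric, has zero row sums, and satisfies $|W_{ij}|\lesssim w_{|i-j|}\mathbf 1_{0<|i-j|\leqslant3m}$. Its variance is
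\[
2\,\mathrm{tr}((W\Gamma)^2)+\sum_{i,j,k,l}W_{ij}W_{kl}\,\cum(Z_i,Z_j,Z_k,Z_l).
\]
\end{itemize}

For the trace, consider row $i$ of $W\Gamma$. By Young's inequality, its entries with $|i-j|\leqslant6m$ have Euclidean norm $O(\sqrt{V_m}(1+\eta^2m^{2H-1}))$. For $|i-j|>6m$, (\ref{diff}) gives
\[
|(W\Gamma)_{ij}|=\Big|\sum_kW_{ik}(\Gamma_{kj}-\Gamma_{ij})\Big|\lesssim\eta^2m^{2H}|i-j|^{2H-3}.
\]
These entries have Euclidean norm $O(m^{2H-3/2})$. Hence $\mathrm{tr}((W\Gamma)^2)\leqslant\|W\Gamma\|_\HS^2\lesssim nV_m$.

For the cumulants, let $A_{ij}=|W_{ij}|$. Each row of $A$ has at most $6m$ nonzero entries, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{Arho}
(A\rho)_{jk}\lesssim A_{jk}+\eta^2V_m.
\end{equation}
Apply (\ref{tree}). Suppose first that the tree has a leaf in each of the pairs $(i,j)$ and $(k,l)$, say $i$ and $l$. Then $j$ and $k$ are joined. Sum over the two leaves with (\ref{Arho}), recalling that $A_{jj}=0$. By (\ref{rowsum}), the contribution is at most of order
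\[
\sum_{j,k}\rho_{jk}(A_{jk}+\eta^2V_m)^2\lesssim nV_m+(hn\eta^2V_m)^2.
\]
Otherwise the tree is, up to symmetry, the path $i,k,l,j$. It contributes $\sum_{k,l}A_{kl}\rho_{kl}(\rho A\rho)_{kl}$. By (\ref{Arho}) and (\ref{rowsum}), $(\rho A\rho)_{kl}\lesssim1+nh^2\eta^2V_m$. Since $\sum_{k,l}A_{kl}\rho_{kl}\lesssim n\eta^2V_m$, the same bound holds.
\end{proof}

Let $\widehat\Psi(s)=\frac1{n'}\sum_{i\leqslant n'}\Psi(s,\widehat\kappa_i)$, and let $\widehat\sigma$ minimize $|\widehat\Psi(s)-S/(n'\eta^2V_m)|$ over $s\in[1,2]$. If $\sigma$ is known, take $\widehat\sigma=\sigma$ instead. In view of (\ref{kappa}), the reaction estimator is
\[
\widehat y(t)=x_0+\widehat\sigma^{1/H}\,\frac Tn\sum_{1\leqslant i\leqslant nt/T}\widehat\kappa_i^{\,1-1/H}.
\]

\begin{theorem}\label{upper}
Under Assumption \ref{ass}, for small $\varepsilon$ and every $n\geqslant1$,
\[
\mathcal R_{n,\varepsilon}(\{1\})\lesssim\varepsilon^2+1/n\qquad\textrm{and}\qquad\mathcal R_{n,\varepsilon}([1,2])\lesssim1\wedge(\varepsilon^2+\delta_{n,\varepsilon}^2).
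\]
\end{theorem}

\begin{proof}
Let first $n\leqslant\varepsilon^{-\nu}$. Since $\widehat y-y$ is bounded, Lemma \ref{reduction} and (\ref{hel}) allow us to work with the ideal sample. By (\ref{kappa}), Lemma \ref{plug} and a Riemann sum estimate,
\[
\|\widehat y(t)-y(t)\|_2\lesssim h+\|\widehat\sigma-\sigma\|_2.
\]
This settles the case of known $\sigma$.

Let $\sigma$ be unknown. If $n<1/\varepsilon$, then $\delta_{n,\varepsilon}\geqslant1$ and a constant estimator suffices. Otherwise, (\ref{Psi}) shows that $\widehat\Psi'\leqslant-c$ on $[1,2]$. Therefore
\[
c|\widehat\sigma-\sigma|\leqslant|\widehat\Psi(\widehat\sigma)-\widehat\Psi(\sigma)|\leqslant2|\widehat\Psi(\sigma)-S/(n'\eta^2V_m)|.
\]
Lemma \ref{plug} with $\Phi=\Psi(\sigma,\cdot)$ and Lemma \ref{quad} give $\|\widehat\sigma-\sigma\|_2\lesssim\delta^*+h$. We conclude by (\ref{compare}).

If $n>\varepsilon^{-\nu}$, keep one observation out of $\lceil n\varepsilon^\nu\rceil$. This leaves an equidistant sample of size at most $\varepsilon^{-\nu}$, and of that order, on an interval $[0,T']$ with $T-T'\lesssim\varepsilon^\nu$. The constants above are uniform in $T'\in[T/2,T]$. For this sample, $h+\delta^*\lesssim\varepsilon$ by (\ref{compare}) and the choice of $\nu$. Extend the estimator by a constant on $[T',T]$.
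\end{proof}

\section{Optimality of the reaction estimator}\label{low}
Revealing the whole windows would give a Gaussian experiment, but would lose logarithmic factors, because $\|e\|$ grows with $R$. The next lemma avoids this loss. It rests on the fact that one maximum carries a bounded amount of information about the slope of its window.

Fix $p_1,\dots,p_n\geqslant\lambda_0$. Call a covariance operator $\Sigma$ on $\mathfrak H_R^n$ \emph{admissible} if $\Sigma\geqslant\frac23I$ and its diagonal blocks are at most $2I$. Let $\zeta=(\zeta_1,\dots,\zeta_n)$ be a centered Gaussian family with covariance $\Sigma$. Let $\zeta_i(s)$ be the continuous version of $\zeta_i(\mathbf 1_{[0,s]})$. Denote by $P_{\Sigma,p}$ the law of the vector
\[
Z_i=\max_{0\leqslant s\leqslant R}(\zeta_i(s)-p_is),\qquad1\leqslant i\leqslant n.
\]

\begin{lemma}\label{score}
Let $\Sigma_0,\Sigma_1$ be admissible and $\Sigma_t=(1-t)\Sigma_0+t\Sigma_1$. Suppose that $\Sigma_1-\Sigma_0=A\otimes(e\otimes e)+F$, where $A$ is a symmetric $n\times n$ matrix. Then
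\[
\TV(P_{\Sigma_0,p},P_{\Sigma_1,p})\lesssim\|A\|_\HS+\sup_{t\in[0,1]}\|\Sigma_t^{-1/2}F\Sigma_t^{-1/2}\|_\HS.
\]
Moreover, adding $\theta>0$ to every $p_i$ changes $P_{\Sigma_0,p}$ by $O(\theta\sqrt n)$ in total variation.
\end{lemma}

\begin{proof}
Total variation is lower semicontinuous for weak convergence. So it suffices to treat maxima over a dyadic grid, with constants independent of the mesh. Restrict all forms to the span of the corresponding indicators, and replace $e$ by its projection. The norm involving $F$ does not increase, since it is the Hilbert--Schmidt norm of the form $F$ for the scalar product $\Sigma_t$. We are now in finite dimension.

Under $\Sigma_t$, write $\zeta=\zeta'+\zeta''/\sqrt2$, where $\zeta''$ is standard and independent of $\zeta'$. Put
\[
N_i=\zeta_i''(e),\qquad U_i=\E(N_i\mid\zeta',Z_i),\qquad U_i'=\E(N_i^2-\|e\|^2\mid\zeta',Z_i).
\]
We claim that
\begin{equation}\label{U}
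\|U_i\|_4+\|U_i'\|_4\lesssim1.
\end{equation}
For $1\leqslant2^j\leqslant R$, let $e^{(j)}$ be the projection of $e$ on the span of the grid indicators $\mathbf 1_{[0,s]}$, $s\leqslant2^j$. Its norm is $O(2^{j(1-H)})$. Both $\zeta_i''(e^{(j)})$ and $\zeta_i''(e^{(j)})^2-\|e^{(j)}\|^2$ are martingales in $j$, for the filtration generated by $\zeta'$ and by $\zeta_i''$ on $[0,2^j]$. Their initial values are bounded in $\mathbb L^4$.

Let $\Delta_j$ be the increment of either martingale from $j$ to $j+1$, so that $\|\Delta_j\|_8\lesssim2^j$. Let $Z_i^{(j)}$ be the maximum restricted to $[0,2^j]$. For measurable $|\varphi|\leqslant1$, we have $\E(\Delta_j\varphi(\zeta',Z_i^{(j)}))=0$, and thus
\[
|\E(\Delta_j\varphi(\zeta',Z_i))|\leqslant2\|\Delta_j\|_2\,\mathbb P(Z_i\neq Z_i^{(j)})^{1/2}\lesssim2^j\exp(-c2^{j(2-2H)}).
\]
The last step uses (\ref{tail}) and Anderson's inequality, as the covariance of $\zeta_i$ is at most $2I$. This bounds the $\mathbb L^1$ norm of $\E(\Delta_j\mid\zeta',Z_i)$. Its $\mathbb L^8$ norm is $O(2^j)$. Since $\|\cdot\|_4\leqslant\|\cdot\|_1^{1/7}\|\cdot\|_8^{6/7}$, summing over $j$ proves (\ref{U}).

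Now let $|\varphi|\leqslant1$ be a function of $Z$. By the heat equation for Gaussian densities, the derivative of $\E(\varphi(Z))$ in $t$ is a linear function of $\Sigma_1-\Sigma_0$. The part due to $F$ is
\[
\tfrac12\E\big(\varphi(Z)\,(\zeta^\top\Sigma_t^{-1}F\Sigma_t^{-1}\zeta-\mathrm{tr}(\Sigma_t^{-1}F))\big),
\]
whose modulus is at most $\|\Sigma_t^{-1/2}F\Sigma_t^{-1/2}\|_\HS$.

For the part due to $A$, let the two derivatives act on the density of $\zeta''$. Given $\zeta'$, the pairs $(\zeta_i'',Z_i)$ are independent. So this part equals
\[
\E\Big(\varphi(Z)\sum_{i,j}A_{ij}(N_iN_j-\|e\|^2\mathbf 1_{i=j})\Big)
=\E\Big(\varphi(Z)\Big(\sum_{i\neq j}A_{ij}U_iU_j+\sum_iA_{ii}U_i'\Big)\Big).
\]
Given $\zeta'$, the pairs $(U_i,U_i')$ are independent and centered. By orthogonality and (\ref{U}), both sums have $\mathbb L^2$ norm $O(\|A\|_\HS)$. Integrating in $t$ gives the first assertion.

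In the same way, the derivative of $\E(\varphi(Z))$ under a common shift of the $p_i$ is $-\sqrt2\,\E(\varphi(Z)\sum_iU_i)=O(\sqrt n)$.
\end{proof}

\begin{theorem}\label{lower}
Under Assumption \ref{ass}, for small $\varepsilon$ and every $n\geqslant1$,
\[
\mathcal R_{n,\varepsilon}(\{1\})\gtrsim\varepsilon^2+1/n\qquad\textrm{and}\qquad\mathcal R_{n,\varepsilon}([1,2])\gtrsim1\wedge(\varepsilon^2+\delta_{n,\varepsilon}^2).
\]
These bounds already hold for the estimation of $y(T)$.
\end{theorem}

\begin{proof}
We use Le Cam's method. Suppose that two priors give values of $y(T)$ at distance at least $c\theta$ from each other, and laws of the sample at total variation distance at most $1/2$. Then the risk is at least of order $\theta^2$.

Every $\lambda$ close enough to $\lambda^*$ for $\|\cdot\|_\infty+\|\cdot\|_{\rm Lip}$, and constant if the wall is fixed, equals $\lambda_b$ for some $b\in\Theta$. For a fixed wall, subtract a constant from $b^*$. For a moving wall, subtract $(\lambda-\lambda^*)\circ\mathbf l^{-1}$, extended by constants.

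\medskip\noindent\emph{Step 1: the term $\varepsilon^2$.}
Take $\sigma=1$ and the drifts $b^*$ and $b^*-\theta$. The two solutions are the same measurable function of $B(t)$ and of $B(t)-\theta t/\varepsilon$. By the Cameron--Martin theorem, their laws are at distance $O(\theta/\varepsilon)$. Take $\theta$ to be a small multiple of $\varepsilon$.

The number $\delta_{n,\varepsilon}$ decreases in $n$. By (\ref{compare}) and the choice of $\nu$, it is $O(\varepsilon)$ for $n\geqslant\varepsilon^{-\nu}$, and so is $n^{-1/2}$. We may therefore assume $n\leqslant\varepsilon^{-\nu}$. By Lemma \ref{reduction}, it is then enough to compare ideal samples.

\medskip\noindent\emph{Step 2: the Gaussian covariances, and the term $1/n$.}
For $\theta\in[0,1]$, take $\sigma=(1+\theta)^H$, and choose $\vartheta_i=1/(1+\theta)$ in (\ref{ideal}). The ideal sample has law $P_{\Sigma^\theta,p}$, with $p_i=\lambda_i/(1+\theta)$. By (\ref{M}),
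\[
\Sigma^\theta=I+a_\theta\Lambda\otimes(e\otimes e)+F_\theta,\qquad a_\theta=\alpha_H\eta^2(1+\theta)^{2H-2},
\]
where $\Lambda_{ij}=w_{|i-j|}$ for $i\neq j$ and $\Lambda_{ii}=0$. Note that $a_0-a_\theta\asymp\theta\eta^2$.

The diagonal blocks of $F_\theta$ vanish. By (\ref{E}) and Cauchy's inequalities, the block $(i,j)$ and its derivative in $\theta$ have Hilbert--Schmidt norm $O((R/(D|i-j|))^{3-2H})$. Since $3-2H>1$,
\begin{equation}\label{F}
\|F_\theta\|_{\rm op}=o(1),\qquad\|F_\theta-F_0\|_\HS\lesssim\theta\eta^2\sqrt n.
\end{equation}
The sequence $2,w_1,w_2,\dots$ is convex and decreases to $0$, so $\Lambda\geqslant-2I$ by P\'olya's criterion. Hence $\Lambda\geqslant|\Lambda|-4I$, where $|\Lambda|=(\Lambda^2)^{1/2}$. As $\eta^2\|e\|^2=o(1)$,
\begin{equation}\label{coerc}
\Sigma^\theta\geqslant\tfrac23I+c\eta^2|\Lambda|\otimes(e\otimes e).
\end{equation}
In particular, $\Sigma^\theta$ is admissible. Apply the last assertion of Lemma \ref{score} to $\Sigma^0$, with a shift equal to a small multiple of $n^{-1/2}$. With Step 1, this proves the bound for known $\sigma$.

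\medskip\noindent\emph{Step 3: changing the force at constant thickness.}
Compare $(\sigma,\lambda)=(1,\lambda^*)$ with $((1+\theta)^H,(1+\theta)\lambda^*)$. The values of $y(T)$ differ by at least $\lambda_0T\theta$, but the slopes $p_i=\lambda^*(t_i)$ are the same. By Lemma \ref{score} and (\ref{F}), the distance between the two laws is
\begin{equation}\label{crude}
O(\theta\eta^2\sqrt{nV_n}).
\end{equation}
If $n<1/\varepsilon$, then $\eta^4nV_n\lesssim\varepsilon^4n^4\leqslant1$. So $\theta$ can be a small constant, and the theorem follows in this case. From now on, $n\geqslant1/\varepsilon$.

Take $\theta=c_0(1\wedge\delta^*)$, with $c_0$ a small constant. By (\ref{compare}), it remains to obtain a lower bound of order $\theta^2$. If the wall is fixed and $m=\lfloor n/6\rfloor$, then (\ref{crude}) is $O(c_0)$, as required.

Suppose next that $m=\lfloor\eta^{-2/(2H-1)}\rfloor$. Cut the indices into consecutive blocks of length $m$, the last one possibly shorter. Approximate $\Lambda$ by $0$ on pairs of equal or adjacent blocks, and by one of its entries on each other pair. The approximation has rank at most $\lceil n/m\rceil$. Its squared Hilbert--Schmidt error is at most of order
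\[
nV_{2m}+nm^2\sum_{j\geqslant m}j^{4H-6}\lesssim nV_m.
\]
Let $\Lambda'$ be the spectral part of $\Lambda$ for the $\lceil n/m\rceil$ eigenvalues of largest modulus. By the Eckart--Young theorem, $\|\Lambda-\Lambda'\|_\HS^2\lesssim nV_m$. Apply Lemma \ref{score} with
\[
A=(a_\theta-a_0)(\Lambda-\Lambda'),\qquad F=(a_\theta-a_0)\Lambda'\otimes(e\otimes e)+F_\theta-F_0.
\]
We have $-|\Lambda|\leqslant\Lambda'\leqslant|\Lambda|$. By (\ref{coerc}), the first term of $F$, multiplied on both sides by $\Sigma_t^{-1/2}$, has operator norm $O(\theta)$. Its rank is at most $\lceil n/m\rceil$. The distance is therefore
\[
O(\theta(\eta^2\sqrt{nV_m}+\sqrt{n/m})).
\]
This is $O(c_0)$, because $\eta^4V_m\geqslant\eta^4m^{4H-3}\asymp1/m$.

\medskip\noindent\emph{Step 4: hiding the low frequencies in the drift.}
There remains the case of a moving wall with $m=\lfloor n^{3/5}\rfloor$. By Step 1, we may assume $\delta^*\geqslant\varepsilon$. With $\theta$ as above,
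\begin{equation}\label{theta}
\theta\geqslant c_0\varepsilon,\qquad\theta\eta^2\leqslant c_0n^{-1/2}m^{3/2-2H}.
\end{equation}

Below, $u$ runs over $2^{\mathbb Z}$. Take a smooth even real function $\chi$, supported in $\{1/2\leqslant|z|\leqslant2\}$, with $\sum_u\chi(uz)^2=1$ for $z\neq0$. Let $\psi$ be the Schwartz function with Fourier transform $c|z|^{1/2-H}\chi(z)$, and let $\phi=\psi*\psi$. The Fourier transform of $|s|^{2H-2}$ is a positive multiple of $|z|^{1-2H}$. So, for a suitable $c$,
\[
\sum_uu^{2H-2}\phi(s/u)=|s|^{2H-2}\quad(s\neq0).
\]
Poisson's formula gives $\sum_{k\in\mathbb Z}\psi(s-k)\psi(s'-k)=\phi(s-s')$. For independent centered variables $g_{u,k}$ of variance one, set
\[
\xi(t)=(a_0-a_\theta)^{1/2}\sum_{u\geqslant m}u^{H-1}\sum_{k\in\mathbb Z}g_{u,k}\,\psi\Big(\frac{nt}{Tu}-k\Big).
\]
We compare $(1,\lambda^*)$ with the random parameter $((1+\theta)^H,(1+\theta)(\lambda^*+\xi))$. Formula (\ref{ideal}) makes sense for every value of $\xi$.

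\begin{itemize}
\item \emph{Gaussian coefficients.} The covariance matrix of $(\xi(t_i))$ is $(a_0-a_\theta)\Lambda''$, where $\Lambda''_{ij}=\sum_{u\geqslant m}u^{2H-2}\phi((i-j)/u)$. The entries of $\Lambda-\Lambda''$ are $O(w_m)$ on the diagonal, and $O(w_j(1\wedge m/j))$ at distance $j$ from it. Hence $\|\Lambda-\Lambda''\|_\HS^2\lesssim nV_m$.

If all the $g_{u,k}$ are Gaussian, the processes $B_i(s)-\xi(t_i)s$ are jointly Gaussian. Their covariance is
\[
\Sigma^\theta+(a_0-a_\theta)\Lambda''\otimes(e\otimes e),
\]
which is admissible. Apply Lemma \ref{score} with $A=(a_\theta-a_0)(\Lambda-\Lambda'')$ and $F=F_\theta-F_0$. The two laws of the ideal sample are at distance $O(\theta\eta^2\sqrt{nV_m})=O(c_0)$.

\item \emph{Bounded coefficients at fine scales.} For $u\leqslant n^{7/10}$, give $g_{u,k}$ instead the twelve-point Gauss--Hermite law. This law is bounded and has the standard Gaussian moments up to order $23$.

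Given the coefficients, the family $(B_i(s)-\xi(t_i)s)$ is Gaussian with covariance $\Sigma^\theta\geqslant\frac23I$. The coefficient $g_{u,k}$ shifts its mean by $g_{u,k}v_{u,k}$, where
\[
\|v_{u,k}\|^2\lesssim\theta\eta^2\|e\|^2u^{2H-2}\sum_{i=1}^n\psi(i/u-k)^2.
\]
The last sum is $O(u)$. By (\ref{theta}), for $m\leqslant u\leqslant n^{7/10}$,
\[
\|v_{u,k}\|^2\lesssim(m/n)^{1/2}(u/m)^{2H-1}\|e\|^2\lesssim n^{-1/10}\|e\|^2.
\]
Also $\sum_{u,k}\|v_{u,k}\|^2\lesssim n$. By Taylor's formula in $L^1$ for a shifted Gaussian density, changing the law of one coefficient costs $O(\|v_{u,k}\|^{24})$ in total variation. The total cost is $O(n^{-1/10}\|e\|^{22})$. This is $o(1)$, since $n\geqslant1/\varepsilon$.

\item \emph{The prior is concentrated on $\Theta$.} By (\ref{theta}), the scales $u\leqslant n^{7/10}$ contribute to $\|\xi\|_{\rm Lip}$ at most
\[
O(\sqrt\theta\,\eta\,n\,m^{H-2})=O(\sqrt{c_0}).
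\]
The remaining Gaussian scales contribute, in expectation,
\[
O(\sqrt\theta\,\eta\,n\,n^{7(H-2)/10}\sqrt{\log n})=o(1).
\]
Finally, $|\E(\xi(t)\xi(t'))|\lesssim\theta\varepsilon^2|t-t'|^{2H-2}$, so $\int_0^T\xi$ has variance $O(\theta\varepsilon^2)=o(\theta^2)$. Thus, with probability $1-o(1)$,
\[
\Big|\int_0^T\xi\Big|\leqslant\frac{\lambda_0T\theta}4\qquad\textrm{and}\qquad\|\xi\|_\infty+\|\xi\|_{\rm Lip}\lesssim\sqrt{c_0}.
\]
\end{itemize}

Condition the prior on this last event, which costs $o(1)$ in total variation. For small $c_0$, the conditioned prior is carried by $\Theta$, and $y(T)$ exceeds its value under $b^*$ by at least $\lambda_0T\theta/2$. By Lemma \ref{reduction}, the laws of the actual samples are at distance $O(c_0)+o(1)\leqslant1/2$. This completes the proof.
\end{proof}

Solving $\delta_{n,\varepsilon}\to0$ and $\delta_{n,\varepsilon}\lesssim\varepsilon$ in (\ref{delta}) gives the exact sample sizes.

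\begin{corollary}
Under Assumption \ref{ass}, let $\varepsilon\to0$ and $n=n(\varepsilon)$. Then $\mathcal R_{n,\varepsilon}([1,2])\to0$ if and only if $n/n_1\to\infty$, and $\mathcal R_{n,\varepsilon}([1,2])=O(\varepsilon^2)$ if and only if $n_2=O(n)$, where
\[
\begin{array}{l|c|c}
&n_1&n_2\\\hline
1/2<H<3/4&\varepsilon^{-4/(5-4H)}&\varepsilon^{-6/(5-4H)}\\
H=3/4&\varepsilon^{-2}|\log\varepsilon|^{-1/2}&\varepsilon^{-3}|\log\varepsilon|^{-1/2}\\
H>3/4\textrm{, fixed wall}&\varepsilon^{-2}&\varepsilon^{-4H}\\
H>3/4\textrm{, moving wall}&\varepsilon^{-5/(4-2H)}&\varepsilon^{-4H}
\end{array}
\]
For $\mathcal R_{n,\varepsilon}(\{1\})$, the same statements hold with $n_1=1$ and $n_2=\varepsilon^{-2}$.
\end{corollary}

Step 1 of the last proof also applies to a continuous record of $X$. So $n_2$ observations achieve the same rate as the whole path. In every case, $n_2$ is smaller by a power of $\varepsilon$ than the number $\varepsilon^{-1/(1-H)}$ of observations that corresponds to one observation per relaxation time.

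\end{document}
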